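# On the Limits of Structural Sparsity in Nonlinear ICA: Rings and Their Duals

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural sparsity is a condition on the support of the Jacobian under which nonlinear independent component analysis (ICA) has been proved identifiable without auxiliary variables. The proof also assumes a no-cancellation condition that involves the estimated model. We study how far that condition can be removed.

We first construct analytic, non-Gaussian, structurally sparse models that have a second, fully entangled solution with exactly the same support. The simplest is the ring $x_j=s_j+\operatorname{softplus}(s_{j+1})$ with logistic sources. We then prove a converse. A sufficiently nonlinear monotone analytic ring is identifiable among equally sparse, structurally sparse analytic models if and only if it lies outside our family, and inside the family it has exactly two solutions. Finally, when each observation mixes its own pair of sources, every connected support other than a ring is identifiable once the support is known. None of these results assumes genericity.

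## 1 Introduction

Nonlinear ICA seeks independent sources $\mathbf s$ from a mixture $\mathbf x=\mathbf f(\mathbf s)$. For linear mixtures, the Darmois–Skitovich theorem says exactly when this fails: two of the sources must be Gaussian (Comon, 1994). For unrestricted nonlinear mixtures it always fails (Hyvärinen and Pajunen, 1999). Remedies include auxiliary variables (Hyvärinen et al., 2019), conformal mixing (Buchholz et al., 2022) and source densities with kinks (Manring and Huang, 2026).

Zheng, Ng and Zhang (2022) proposed to use the support of the Jacobian. Their Theorem 1 identifies the sources when this support is *structurally sparse* and the estimate is at least as sparse as the truth. Its Assumption ii, however, also forbids certain cancellations between the true and estimated Jacobians. This is presented as mild, but it cannot be checked from the true model.

The condition is retained by Zheng and Zhang (2023) and Zheng et al. (2026), and a version of it appears in the Type M theorem of Matthes et al. (2026). The alternative sparsity gap of Matthes et al. cannot hold for a nontrivial square mixture, because an invertible Jacobian is diagonal in some basis. For linear mixtures of Gaussian sources, Ng et al. (2023) give necessary conditions and sufficient ones. To our knowledge, no earlier work determines which nonlinear models are identifiable without a no-cancellation condition.

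We take up this question in the first nontrivial case, where each observation depends on two sources. The connected, square, structurally sparse supports are then the rings. We construct a family of rings with two solutions (Thm. 1). The observations are the external fields of an Ising ring, and the two sets of sources are its clockwise and counterclockwise cavity fields. The construction extends to any number of sources per observation for which structural sparsity is possible (Cor. 1).

Our main result is that, under a nonlinearity condition on the true mixing function alone, these are the only exceptions (Thm. 2). This is an analogue of the Darmois–Skitovich theorem for sparse nonlinear mixtures, with different exceptional laws. For $n\ge12$, the softplus ring is identifiable with Gaussian sources and is not identifiable with logistic ones. The other pairwise supports, including the undercomplete ones, have no exceptions (Thm. 3).

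The linear counterpart of our construction is the classical time reversibility of Gaussian moving averages (Weiss, 1975). The cavity recursion is standard for Ising chains (see Giacomin and Greenblatt, 2021). After exponentiation, our source laws are the generalized beta prime laws that Sasada and Uozumi (2024) found for independence-preserving Yang–Baxter maps. Corwin et al. (2024) study a periodic transformation that preserves log-gamma product laws. Our contribution is the role of such laws in sparse ICA, and the proof that a second solution forces them.

## 2 Preliminaries

A *model* consists of independent sources $s_1,\dots,s_n$, with positive real-analytic densities on open intervals $I_j$, and a real-analytic embedding
$$\mathbf f:I_1\times\dots\times I_n\to\mathbb R^m,\qquad \mathbf x=\mathbf f(\mathbf s).$$
When $m=n$, the image is a product of open intervals, such as $\mathbb R^n$.

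A *solution* is a model $\mathbf x=\hat{\mathbf f}(\mathbf t)$ with the same image and the same law of $\mathbf x$. It is *equivalent* to the truth if $\mathbf h=\hat{\mathbf f}^{-1}\circ\mathbf f$ is component-wise up to a permutation.

**Notations.** Let $\mathcal F$ and $\hat{\mathcal F}$ be the sets of entries of $\mathbf J_{\mathbf f}$ and $\mathbf J_{\hat{\mathbf f}}$ that do not vanish identically, and let $\mathcal F_{i,:}$ be the support of row $i$. Besides smooth invertibility and $|\hat{\mathcal F}|\le|\mathcal F|$, Zheng et al. (2022) assume:

- *Structural sparsity.* Each singleton $\{k\}$ is an intersection of some of the sets $\mathcal F_{i,:}$.
- *Span.* The values of row $i$ of $\mathbf J_{\mathbf f}$ at suitable points span the coordinate subspace indexed by $\mathcal F_{i,:}$.
- *No cancellation.* At those points, row $i$ of $\mathbf J_{\mathbf f}\mathrm T$ is supported in $\hat{\mathcal F}_{i,:}$, where $\mathrm T$ is a constant matrix with the support of $\mathbf J_{\mathbf f}^{-1}\mathbf J_{\hat{\mathbf f}}$.

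**Definition 1.** A support is *pairwise* if each observation depends on exactly two sources and no two observations have the same pair. We view it as a graph, with sources as vertices and observations as edges.

A pairwise support is structurally sparse exactly when every vertex has degree at least two. For a connected graph with $m=n$, this means that the graph is a cycle.

**Definition 2.** A *ring* is a model $x_j=f_j(s_j,s_{j+1})$, with $n\ge3$ and indices modulo $n$, in which both partial derivatives of each $f_j$ are nowhere zero.

**Definition 3.** An *arc* is a proper set of consecutive observations of a ring. It is *affine* if, on some open box, an analytic component-wise change of the sources turns the level curves of all its functions $f_j$ into straight lines.

## 3 Non-identifiability with Structural Sparsity

For an invertible $2\times2$ matrix $M$ with nonnegative entries, put
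$$\psi_M(w)=\log\frac{M_{11}e^w+M_{12}}{M_{21}e^w+M_{22}},\qquad w\in\mathbb R .$$

**Definition 4.** Let $M_1,\dots,M_n$ be such matrices, with $M_1\cdots M_n$ entrywise positive. An *Ising ring* has mixing function and source densities
$$x_j=s_j-\psi_{M_{j+1}}(s_{j+1}),\qquad \rho_j(s)\propto e^{\theta_js-\theta_{j-1}\psi_{M_j}(s)}\,|\psi_{M_j}'(s)|^{\sigma},\tag{1}$$
where $\theta_1,\dots,\theta_n,\sigma$ are real numbers that make the densities integrable. Its *dual* is
$$x_j=t_{j+1}-\psi_{M_j^\top}(t_j),\qquad \hat\rho_j(t)\propto e^{\theta_{j-1}t-\theta_j\psi_{M_j^\top}(t)}\,|\psi_{M_j^\top}'(t)|^{\sigma}.\tag{2}$$

**Theorem 1.** *For $n\ge3$, an Ising ring and its dual have the following properties:*

*i. Both mixing functions are analytic diffeomorphisms of $\mathbb R^n$.*

*ii. They have the same support, and both satisfy structural sparsity and the span condition.*

*iii. They give the same law of $\mathbf x$.*

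*iv. At every point, $\partial t_j/\partial s_k\ne0$ for all $j\ne k$.*

The proof is in Appx. A.1. The two sets of sources encode the Perron eigenvectors of a transfer matrix and of its transpose. In both models, the density of $\mathbf x$ involves this matrix only through its eigenvalues.

**The softplus ring.** Take $M_j=\begin{pmatrix}0&1\\1&1\end{pmatrix}$, $\theta_j=-\tfrac12$ and $\sigma=\tfrac32$. Then all $s_j$ and $t_j$ are standard logistic, and the two models are
$$x_j=s_j+\log(1+e^{s_{j+1}}),\qquad x_j=t_{j+1}+\log(1+e^{t_j}).\tag{3}$$
This case can be checked directly. A logistic variable satisfies
$$\mathbb E\big[e^{ks}(1+e^s)^l\big]=\frac{\Gamma(1+k)\,\Gamma(1-k-l)}{\Gamma(2-l)}.$$
So for small $\mathbf k$, both models give
$$\mathbb E\,e^{\mathbf k\cdot\mathbf x}=\prod_j\frac{\Gamma(1+k_j)\,\Gamma(1-k_j-k_{j-1})}{\Gamma(2-k_j)} .$$

The two models in (3) are mirror images. They therefore tie under every criterion that ignores the numbering of the variables. This includes the $L_0$ and $L_1$ norms of the mixing or unmixing Jacobian, orthogonality penalties and measures of non-Gaussianity. Knowing the support and the source densities does not separate them either.

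**Corollary 1.** *For every $2\le d\le n-1$, there are two inequivalent models with i.i.d. logistic sources, the same law of $\mathbf x$ and the same support, in which each observation depends on exactly $d$ sources. Both satisfy structural sparsity and the span condition.*

The proof is in Appx. A.2. These examples meet every hypothesis of Theorem 1 of Zheng et al. (2022) except no cancellation. That hypothesis therefore cannot be dropped, or replaced by nonlinearity and non-Gaussianity.

## 4 Identifiability without the No-Cancellation Condition

### 4.1 Rings: A Necessary and Sufficient Condition

**Theorem 2.** *Let $\mathbf x$ be generated by a ring, and assume the following:*

*i. (Nonlinearity) The observations can be partitioned into three arcs, each of length at least four, none of which is affine.*

*ii. (Sparse estimation) Solutions are required to be structurally sparse, with $|\hat{\mathcal F}|\le|\mathcal F|$.*

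*Then a solution inequivalent to the truth exists if and only if the model is an Ising ring, up to reversing the ring and changing sources and observations component-wise. In that case there are exactly two solutions up to equivalence: the truth and its dual.*

The proof is in Appx. A.3. Fixing $x_j$ makes $s_{j+1}$ a function of $s_j$, and $t_{j+1}$ a function of $t_j$. Equality of the two densities forces these maps to preserve an area form in the $(s,t)$-plane, and this makes them Möbius transformations. The two solutions are then the two fixed points of their composition around the ring.

Assumption i involves only the true mixing function, and it is easy to test. On an affine arc, the map from one source to a later one is locally determined by two numbers that depend continuously on the observations.

In the softplus ring, put $z_j=e^{s_j}$ and $\xi_j=e^{x_j}$. Then
$$z_1=\frac{\xi_1(1+z_4+\xi_3)}{(1+\xi_2)(1+z_4)+\xi_3}.$$
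This rational function of $z_4$ determines $\xi_1,\xi_2,\xi_3$ through its zero and its values at $-1$ and $\infty$. No open subset of $\mathbb R^3$ injects continuously into $\mathbb R^2$. Hence the softplus ring satisfies Assumption i for all $n\ge12$.

**Corollary 2.** *Under the assumptions of Thm. 2, every solution is equivalent to the truth in each of the following cases:*

*i. For at least one $j$, $\ \partial_1\partial_2\log|\partial_1f_j/\partial_2f_j|$ is not identically zero.*

*ii. The mixing function is $x_j=s_j+\log(1+e^{s_{j+1}})$, and at least one source is Gaussian.*

The proof is in Appx. A.4.

### 4.2 Other Pairwise Supports and the Undercomplete Case

**Theorem 3.** *Let $\mathbf x$ be generated by a model with $m\ge n$ whose support is pairwise, connected and not a cycle. Then every solution with the same support is equivalent to the truth.*

The proof is in Appx. A.5. Thus, when the support is known, one more observation of a new pair of sources removes the ambiguity of an Ising ring.

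In the square case, the supports in Thm. 3 are precisely the connected pairwise supports that violate structural sparsity. Among these known supports, the structurally sparse ones are the only ones on which identifiability can fail.

## 5 Discussion and Conclusion

**Assumptions.** Some nonlinearity condition is needed in Thm. 2. For $0<c<1$ and standard Gaussian sources, $x_j=s_j+cs_{j+1}$ and $x_j=ct_j+t_{j+1}$ have the same law. This model is not an Ising ring. The product $\prod_j\partial_2f_j/\partial_1f_j$ is unchanged by component-wise transformations, and it is constant here but not in (1).

We do not classify the rings that fail Assumption i, which include all rings with $n<12$. Our positive results also leave open non-analytic models, and models with three or more sources per observation.

**Conclusion.** For sufficiently nonlinear rings, the no-cancellation condition can be replaced by an exact condition on the true model. Structural sparsity identifies the sources outside one explicit finite-dimensional family. On that family it leaves exactly two solutions, which share the same support.

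## A Proofs

### A.1 Proof of Theorem 1

We have $\psi_{MN}=\psi_M\circ\psi_N$ and
$$\psi_M'(w)=\frac{M_{11}e^w}{M_{11}e^w+M_{12}}-\frac{M_{21}e^w}{M_{21}e^w+M_{22}}=\frac{e^w\det M}{(M_{11}e^w+M_{12})(M_{21}e^w+M_{22})}.$$
So $0<|\psi_M'|<1$, unless $M$ is diagonal or antidiagonal, in which case $\psi_M$ is affine.

Fix $\mathbf x\in\mathbb R^n$ and put $E_j=\operatorname{diag}(e^{x_j},1)$. The mixing equations in (1) and (2) read
$$s_j=\psi_{E_jM_{j+1}}(s_{j+1}),\qquad t_{j+1}=\psi_{E_jM_j^\top}(t_j).$$
Their solutions correspond to the fixed points $s_n$ of $\psi_\Pi$ and $t_1$ of $\psi_{\hat\Pi}$, where
$$\Pi=E_nM_1E_1M_2\cdots E_{n-1}M_n,\qquad \hat\Pi=E_nM_n^\top\cdots E_1M_1^\top=E_n\Pi^\top E_n^{-1}.$$

Both matrices are positive, and they have the same eigenvalues $\Lambda_1>|\Lambda_2|$. By the Perron–Frobenius theorem, each map has exactly one fixed point. The derivative there is $r=\det\Pi/\Lambda_1^2=\Lambda_2/\Lambda_1$. The chain rule gives
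$$\prod_j\psi_{M_j}'(s_j)=r=\prod_j\psi_{M_j^\top}'(t_j).$$
Hence both mixing functions are bijections with absolute Jacobian determinant $1-r>0$. This proves i.

In both (1) and (2), the exponents sum to $\sum_j\theta_jx_j$. Both unnormalized product measures are therefore mapped to
$$e^{\boldsymbol\theta\cdot\mathbf x}\,\frac{|r(\mathbf x)|^\sigma}{1-r(\mathbf x)}\,d\mathbf x .$$
This proves iii, and by Tonelli's theorem it shows that the densities in (2) are integrable.

An exponential is not integrable on $\mathbb R$, so no $\psi_{M_j}$ or $\psi_{M_j^\top}$ is affine. Each Jacobian row thus has one entry equal to $1$ and one nonconstant entry. Both supports are the cycle, which proves ii.

For iv, write $\psi'=\psi'_{M_k}(s_k)$ and $\hat\psi'=\psi'_{M_k^\top}(t_k)$. The $k$-th columns of the two Jacobians are $e_k-\psi'e_{k-1}$ and $e_{k-1}-\hat\psi'e_k$. Therefore
$$\mathbf J_{\mathbf h}e_k=-\psi'e_k+(1-\psi'\hat\psi')\,\mathbf w,\qquad \mathbf w=\mathbf J_{\hat{\mathbf f}}^{-1}e_k\ne0 .$$
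Here $1-\psi'\hat\psi'>0$. Moreover, $w_{j+1}=\psi'_{M_j^\top}(t_j)\,w_j$ for all $j\ne k$, so no entry of $\mathbf w$ is zero. ∎

### A.2 Proof of Corollary 1

Let $K$ be a strictly diagonally dominant matrix with $K_{ij}>0$ for $j=i,\dots,i+d-2$ modulo $n$, and with zeros elsewhere. Multiply both models in (3) by $K$. The laws remain equal and $\mathbf h$ is unchanged.

All entries involved are nonnegative, so row $i$ of each Jacobian has support $\{i,\dots,i+d-1\}$. One of its entries is a positive constant, and the others are nonconstant functions of distinct sources. This gives the span condition.

Since $d\le n-1$, for any $l\ne k$ some row contains $k$ and omits $l$. This gives structural sparsity. ∎

### A.3 Proof of Theorem 2

The "if" part follows from Thm. 1. For the rest, we apply distribution functions to make all sources of both models uniform on $(0,1)$. This preserves analyticity.

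**Lemma 1.** *Under Assumption ii, every solution of a ring has the support of the ring, after permuting its sources.*

*Proof.* Given $s_j$, the variables $\tanh x_{j-1}$ and $\tanh x_j$ are independent, and their conditional means are strictly monotone in $s_j$. Their covariance is therefore nonzero. So $x_{j-1}$ and $x_j$ share a source in every solution.

Suppose column $k$ of $\hat{\mathcal F}$ contained only row $i$. Structural sparsity would give $\hat{\mathcal F}_{i,:}=\{k\}$, and $x_i$ would share no source. Hence each column contains at least two rows. Since $|\hat{\mathcal F}|\le2n$, the columns are exactly the $n$ pairs $\{j-1,j\}$. ∎

The next lemma uses the argument behind the uniqueness of the transformation of Rosenblatt (1952).

**Lemma 2.** *Let a model and a solution have the same connected pairwise support. If their $k$-th Jacobian columns are parallel everywhere, for some $k$, then they are equivalent.*

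*Proof.* Suppose $t_l=H(s_l,\mathbf r)$, where $\partial_1H$ never vanishes and $\mathbf r$ is a collection of other true sources that is independent of $t_l$. For almost every $\mathbf r$, the monotone map $H(\cdot,\mathbf r)$ preserves the uniform law. By continuity, $t_l\equiv s_l$ or $t_l\equiv1-s_l$.

Since $\mathbf J_{\mathbf f}=\mathbf J_{\hat{\mathbf f}}\mathbf J_{\mathbf h}$, the hypothesis says that $\mathbf J_{\mathbf h}e_k$ is a nonzero multiple of $e_k$. The same then holds for $\mathbf h^{-1}$. So $\mathbf s_{-k}$ is a function of $\mathbf t_{-k}$ and is independent of $t_k$. Taking $\mathbf r=\mathbf s_{-k}$ gives $t_k\equiv s_k$ or $t_k\equiv1-s_k$.

Let observation $i$ join $k$ to $l$. Differentiate $f_i(s_k,s_l)=\hat f_i(t_k,t_l)$ with respect to any third source $s_j$. This gives $\partial_l\hat f_i\cdot\partial_jh_l=0$, so $\partial_jh_l\equiv0$ by analyticity. Thus $t_l=H(s_l,s_k)$, and $\partial_1H\ne0$ because $\mathbf J_{\mathbf h}$ is invertible. Take $\mathbf r=s_k$, and continue through the graph. ∎

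**Setup.** Fix a solution that is not equivalent to the truth. By Lemma 1 we can write
$$dx_j=a_j\,ds_j-b_j\,ds_{j+1}=\hat a_j\,dt_j-\hat b_j\,dt_{j+1}.$$
Put $\lambda=\prod_ja_j/b_j$ and $\mu=\prod_j\hat a_j/\hat b_j$. Equality of the densities of $\mathbf x$ means
$$|\lambda-1|\prod_j|b_j|=|\mu-1|\prod_j|\hat b_j|\ne0.\tag{4}$$

By Lemma 2, none of the functions $\Delta_j=a_j\hat b_{j-1}-\hat a_jb_{j-1}$ vanishes identically. Choose a base point $\mathbf x^*$ at which all $\Delta_j$, $\hat a_j$ and $\hat b_j$ are nonzero. Until Step 3, every statement is local near this point.

Solving $x_j=x$ for the second source gives maps $s_{j+1}=S_j^x(s_j)$ and $t_{j+1}=T_j^x(t_j)$. Their derivatives are $S'=a_j/b_j$ and $T'=\hat a_j/\hat b_j$. Put $z_j=(s_j,t_j)$ and $\Phi_j^x=(S_j^x,T_j^x)$.

A *path* over an arc is a sequence of points $z_j$ and values $x_j$ with $z_{j+1}=\Phi_j^{x_j}(z_j)$. Closed paths around the ring correspond exactly to points $\mathbf x$. For fixed $z_{j-1}$, the Jacobian determinant of $(x_{j-1},x_j)\mapsto z_{j+1}$ is a nonzero multiple of $\Delta_j$. Hence:

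**(P)** *Any $z_{j-1}$ and $z_{j+1}$ are joined by a unique two-step path, which depends analytically on them.*

We use two consequences of (P), on arcs of length at least two:

- If functions $k_j(z)$ satisfy $k_j=k_{j+1}\circ\Phi_j^x$ for all $x$, they all equal one constant.
- If they satisfy this up to nonvanishing factors, they either all vanish identically or vanish nowhere.

Say that functions $r_j(z,x)$ *have a potential* if there are functions $\varphi_j(z)$ with
$$r_j=\varphi_j-\varphi_{j+1}\circ\Phi_j^x+\text{const}.$$
The next lemma is an elementary local analogue of the theorem of Livšic (1972).

**Lemma 3.** *(a) Suppose that, on an arc of length at least four, $\sum r_j$ depends only on the endpoints of the path. Then the $r_j$ have a potential on that arc.*

*(b) If $\sum r_j$ is constant on closed paths, then the $r_j$ have a potential on the whole ring.*

*Proof.* (a) Number the points $z_0,\dots,z_L$. Two paths over a sub-arc with common endpoints can be extended in the same way. So for $k-j\ge2$, the sum from $z_j$ to $z_k$ is a function $R_{jk}(z_j,z_k)$. Define
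$$\varphi_k(z)=-R_{0k}(z_0^*,z)\quad(k\ge2),\qquad \varphi_k(z)=R_{kL}(z,z_L^*)-R_{0L}(z_0^*,z_L^*)\quad(k\le2).$$
Additivity along paths shows that the two definitions agree at $k=2$ and that they give a potential.

(b) By (P), two paths of length four with common endpoints can be closed by the same path. So (a) applies to every arc of length four.

Let $-\varphi_k(z)$ be the sum along the two-step path from $z_{k-2}^*$ to $z$. Both $\varphi_k$ and $\varphi_{k+1}$ differ by constants from the potential that (a) gives on the arc $k-2,\dots,k+1$. Hence they satisfy the required identity for $r_k$. ∎

**Lemma 4.** *(a) If $\log|S'|$ or $\log|S'/T'|$ has a potential on an arc of length at least four, then that arc is affine.*

*(b) Suppose $\log|S'T'|$ has a potential on the ring and some arc is not affine. Then there are coordinates $p_j(s_j)$ and $q_j(t_j)$, with $p_j\ne q_j$, in which $S_j^x$ and $T_j^x$ are the same Möbius map.*

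*Proof.* Let $\varphi$ be a potential for $\log|S'|+\epsilon\log|T'|$, where $\epsilon\in\{0,-1,1\}$. Put $\omega_j=\partial_s\partial_t\varphi_j$. Differentiation gives
$$\frac{S''}{S'}=\partial_s\varphi_j-(\partial_s\varphi_{j+1}\circ\Phi)\,S',\tag{5}$$
$$\omega_j=(\omega_{j+1}\circ\Phi)\,S'T'.\tag{6}$$

An arc is affine whenever there are functions $G_j$ of $s$ alone with
$$S''/S'=G_j-(G_{j+1}\circ S)\,S'.$$
Indeed, choose coordinates $\zeta_j(s)$ with $\zeta_j''/\zeta_j'=G_j$. Then $\zeta_{j+1}\circ S$ solves the same equation as $\zeta_j$, so it is an affine function of $\zeta_j$.

If $\omega\equiv0$, then (5) lets us take $G=\partial_s\varphi$. By (P), we may assume from now on that $\omega$ vanishes nowhere.

*Case $\epsilon=0$.* Along the arc, orient the sources so that $S'>0$, and absorb the constants into $\varphi$. Then
$$e^{\varphi_j}=(e^{\varphi_{j+1}}\circ\Phi)\,S',\qquad \partial_t\varphi_j=(\partial_t\varphi_{j+1}\circ\Phi)\,T'.$$
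By (P), $\partial_t\varphi$ vanishes nowhere and $\omega/(e^\varphi\partial_t\varphi)$ is a constant $c$. The function $G=\partial_s\varphi-ce^\varphi$ therefore does not depend on $t$. By (5), it satisfies the criterion above.

*Case $\epsilon=-1$.* By (6), $\log|\omega|$ is a potential for $\log|S'T'|$. Hence $\log|S'|$ has a potential, and the previous case applies.

*Case $\epsilon=1$.* Use the potential $\log|\omega|$, and put $\Omega=\partial_s\partial_t\log|\omega|$. Then $\Omega$ also satisfies (6). It vanishes nowhere, since otherwise every arc would be affine. By (P), $\Omega/\omega$ is constant, so
$$\partial_s\partial_t\log|\Omega|=\Omega .$$
Every nonvanishing local solution of this equation has the form $\Omega=-2p'(s)q'(t)/(p(s)-q(t))^2$ (Liouville, 1853). In the coordinates $p,q$, equation (6) becomes
$$\frac{S'(p)\,T'(q)}{(S(p)-T(q))^2}=\frac1{(p-q)^2}.\tag{7}$$
Integrating in $p$ gives
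$$\frac{T'(q)}{S(p)-T(q)}=\frac1{p-q}+C(q).$$
So $S$ is a Möbius map. This is now an identity between rational functions of $p$, and letting $p\to q$ gives $S(q)=T(q)$. ∎

**Step 1: $\lambda\mu=1$.** Consider the three arcs of Assumption i. By (P), closed paths have the following coordinates: the three points $z_j$ where the arcs meet, and all but the last two values $x_j$ in each arc. Changing one of these values changes the path only inside its own arc.

By Lemmas 3(a) and 4(a), the sum of $\log|S'|$ over each arc has a derivative that is not identically zero along one of the arc's own coordinates. By analyticity, the three derivatives are simultaneously nonzero on a dense set of closed paths.

At such a path, freeze all other coordinates. Reparametrize the three chosen ones separately so that
$$\log|\lambda|=\xi_1+\xi_2+\xi_3,\qquad \log|\mu|=m_1(\xi_1)+m_2(\xi_2)+m_3(\xi_3).$$
The function $\sum_j\log|b_j/\hat b_j|$ is also a sum of functions of one $\xi_i$ each. Applying $\partial_{\xi_i}\partial_{\xi_k}$ to the logarithm of (4) gives
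$$\frac{\lambda}{(\lambda-1)^2}=m_i'\,m_k'\,\frac{\mu}{(\mu-1)^2}\qquad(i\ne k).$$

The left side is nonzero, so $m_1'=m_2'=m_3'$. These are functions of different variables, so they equal a constant $c\ne0$. With $\xi=\xi_1+\xi_2+\xi_3$, we obtain $\lambda=\pm e^\xi$, $\mu=\mu_0e^{c\xi}$ and
$$\mu+\mu^{-1}-2=c^2(\lambda+\lambda^{-1}-2).$$
Comparing the constant terms of these exponential sums gives $c^2=1$.

Thus $(\mu-\lambda)(\lambda\mu-1)=0$ on a dense set, and by analyticity one factor vanishes identically. If $\mu\equiv\lambda$, then Lemmas 3(b) and 4(a) contradict Assumption i.

So $\lambda\mu\equiv1$. Lemmas 3(b) and 4(b) now provide the Möbius coordinates $p_j,q_j$, and (4) reduces to
$$\prod_j|a_j|=\prod_j|\hat b_j|.\tag{8}$$

**Step 2: the local form of the model.** Regard $a_j$ as a function of $(p_j,x_j)$, and $\hat b_j$ as a function of $(q_j,x_j)$. By (8) and Lemma 3(b), $\log|a_j/\hat b_j|$ has a potential $\varphi$ on the ring.

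The mixed derivative $\partial_p\partial_q\varphi$ satisfies (6). By (7) and (P), it equals $-2\sigma/(p-q)^2$, with one constant $\sigma$ for the whole ring. Hence
$$\varphi_j=-2\sigma\log|p-q|+\alpha_j(p)+\beta_j(q).$$

Let $\rho_j=|ds_j/dp_j|$ be the density of $p_j$, and put $Q=-\partial_xS/\partial_pS$. Then $|a_j|=1/(\rho_j|Q|)$. Because $S$ is a Möbius map, $Q$ is a polynomial of degree at most two in $p$.

Substitute (7) into the potential identity and separate the terms in $p$ from those in $q$. For some function $\gamma_j$, this gives
$$\log|Q|+\sigma\log|\partial_pS|+\eta_j(p)+\gamma_j(x)=\alpha_{j+1}\circ S,\qquad \eta_j=\alpha_j+\log\rho_j.\tag{9}$$
The operator $\partial_x+Q\partial_p$ annihilates $S$ and sends $\log|\partial_pS|$ to $-\partial_pQ$. Applying it to (9) gives
$$\eta_j'(p)=-\frac{\partial_xQ}{Q^2}-\frac{(1-\sigma)\,\partial_pQ+\gamma_j'(x)}{Q}.$$

So $\eta_j'$ is a rational function that does not depend on $x$. Take an interval of $x$ on which the degree of $Q$ and the multiplicities of its complex roots are constant. Suppose a root of multiplicity $k$ moves with nonzero speed. At that root, the first term has a pole of order $k+1$ and the second has a pole of order at most $k$. Then $\eta_j'$ would have infinitely many poles, which is impossible.

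The roots are therefore constant, and $Q=w(x)Q_j(p)$. By analyticity, this factorization holds near the base point.

Replace $x_j$ by $y_j=\int w\,dx_j$. Then $S_j^y$ is a fixed Möbius map composed with the flow of $Q_j\partial_p$ for time $y_j^*-y$. It carries $Q_j\partial_p$ to a vector field $P_{j+1}\partial_p$, where $P_{j+1}$ has degree at most two and does not depend on $y$. With suitable constants of integration,
$$y_j=u_j-v_{j+1},\qquad du_j=\frac{dp_j}{Q_j},\qquad dv_j=\frac{dp_j}{P_j}.\tag{10}$$

Since $\partial_pS=P_{j+1}/Q_j$, equation (9) now reads
$$\big[(1-\sigma)\log|Q_j|+\eta_j\big]+\big[\sigma\log|P_{j+1}|-\alpha_{j+1}\big]=-\gamma_j .$$
The brackets are functions of $u_j$ and $v_{j+1}$ respectively, and the right side is a function of $u_j-v_{j+1}$. Taking the mixed derivative shows that $-\gamma_j=\theta_jy_j+\text{const}$.

Up to constants, the brackets are then $\theta_ju_j$ and $-\theta_jv_{j+1}$. Solving for $\log\rho_j=\eta_j-\alpha_j$, we find that the law of source $j$ is proportional to
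$$e^{\theta_ju_j-\theta_{j-1}v_j}\left|\frac{dv_j}{du_j}\right|^\sigma|du_j|.\tag{11}$$

**Step 3: continuation.** Regard $u_j$ and $v_j$ as functions of $s_j$. Near the base point, $a_j/b_j=u_j'/v_{j+1}'$.

The function $\log|a_j/b_j|$ is analytic on $(0,1)^2$, so its mixed derivative vanishes everywhere. Hence $u_j$ and $v_j$ extend analytically to $(0,1)$ with nonvanishing derivatives, and (11) holds on all of $(0,1)$.

The function $f_j$ is constant on the level curves of $u_j-v_{j+1}$, which are connected. So $y_j$ is a global change of the variable $x_j$. The map $\mathbf s\mapsto\mathbf y$ is therefore a diffeomorphism onto $\prod_jY_j$, where $Y_j$ is the range of $u_j-v_{j+1}$.

View $Q_j$ and $P_j$ as vector fields on the real projective line. Starting at $p_j^*$, follow $Q_j$ for time $u_j(s)-u_j(s_j^*)$, or follow $P_j$ for time $v_j(s)-v_j(s_j^*)$. These two analytic functions of $s$ agree near $s_j^*$, hence everywhere. They extend $p_j$ to a local diffeomorphism on $(0,1)$ that avoids the zeros of both fields.

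The map $S_j^y$ sends $p_j(s)$ to $p_{j+1}(s')$ whenever $u_j(s)-v_{j+1}(s')=y$. It sends each zero of $Q_j$ to a zero of $P_{j+1}$ that does not depend on $y$.

**Step 4: the ends of the source intervals.** Give an end of the $j$-th interval type U if only $u_j$ diverges there, type V if only $v_j$ diverges, and type B if both do.

Pair the end at which $u_j$ tends to its supremum with the end at which $v_{j+1}$ does, and do the same for the infima. Following the pairs forward arranges the $2n$ ends into one or two closed *strands*.

*(a) No piece $e_i,\dots,e_k$ of a strand with fewer than $n$ ends has $v_i(e_i)$ and $u_k(e_k)$ finite and all its other values infinite.*

Otherwise, send $s_i,\dots,s_k$ to these ends, keeping $y_i,\dots,y_{k-1}$ and the remaining sources fixed. Then $y_{i-1}$ tends to $u_{i-1}(s_{i-1})-v_i(e_i)$. This limit lies in $Y_{i-1}$, because the range of $u_{i-1}$ is open. Likewise, $y_k$ converges in $Y_k$. So $\mathbf y$ converges in the image while $\mathbf s$ tends to the boundary, which is impossible.

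The case $i=k$ shows that every end has one of the three types.

*(b) At least one of $P_j,Q_j$ has a real projective zero.*

Otherwise, $dv_j/du_j$ is a nonvanishing periodic function of $u_j$. Both ends then have type B, so $u_j$ ranges over $\mathbb R$. The density (11) is an exponential times a positive periodic function, which is not integrable.

Consequently, $p_j$ is injective. Moreover, $u_j$ diverges at an end exactly when $Q_j$ vanishes at the corresponding endpoint, and the same holds for $v_j$ and $P_j$.

*(c) No strand has $n-2$ consecutive ends of type B.*

Such a run would cover all the interior sources of one of the three arcs in Assumption i. Its endpoints are common zeros of $P_j$ and $Q_j$, and the maps $S_j^y$ send each one to the next.

Add the preimage at the first source of the arc and the image at the last. Neither depends on $y$. Moving all these points to $\infty$ by Möbius changes of coordinates makes every $S_j^y$ on the arc affine. This contradicts Assumption i.

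*(d) Types U and V do not both occur.*

By (a) and (c), the first end after a U that is not a B is again a U. So each strand contains exactly one of the types U and V. If both occur, there are two strands, one of each kind.

Orient the intervals so that the strand containing U consists of the top ends. Change the signs of $(u_j,v_{j+1},y_j)$ so that all $u_j$ and $v_j$ increase. Then every $u_j$ tends to $+\infty$ at the top, and every $v_j$ tends to $-\infty$ at the bottom.

Take all $y_j$ large. Each map $s\mapsto v_{j+1}^{-1}(u_j(s)-y_j)$ then sends $(0,\frac12]$ into $(0,\frac12)$. Some bottom end has type V, so the composition around the ring takes values in a compact subinterval and has a fixed point. Thus $\mathbf y$ has a preimage in $(0,\frac12)^n$.

The same argument for the backward maps gives a preimage in $(\frac12,1)^n$. This contradicts injectivity.

**Step 5: the normal form.** Reversing the ring exchanges $u$ and $v$. It preserves the forms (10) and (11), with $1-\sigma$ in place of $\sigma$. By (d), we may therefore assume that every $u_j$ ranges over $\mathbb R$. Both endpoints of $p_j((0,1))$ are then zeros of $Q_j$.

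Suppose $Q_j$ has only one zero. Then $p_j((0,1))$ is the complement of that point. The field $P_j$ is conjugate to $Q_{j-1}$, so it has a zero, and this must be the same point. Both ends then have type B, and $Q_{j-1}$ also has only one zero. Continuing around the ring contradicts (c).

So every $Q_j$ and $P_j$ has two distinct real zeros. After rescaling each $y_j$, all these fields are conjugate to $p\,\partial_p$. Then $e^{u_j}$ and $e^{v_j}$ are both Möbius functions of $p_j$.

Thus $e^{v_j}$ is a Möbius function of $e^{u_j}$ that is finite and positive on $(0,\infty)$. Its coefficients can be chosen nonnegative, which means that $v_j=\psi_{M_j}(u_j)$.

If $M_1\cdots M_n$ had a zero entry, then $\psi_{M_1}\circ\dots\circ\psi_{M_n}$ would be unbounded. This would give $n$ consecutive ends of type B, contrary to (c). Hence (10) and (11) describe an Ising ring with sources $u_j$ and observations $y_j$.

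**Step 6: there is only one other solution.** Take two solutions inequivalent to the truth, and a base point admissible for both. Step 1 gives coordinates $(p_j,q_j)$ and $(\tilde p_j,\tilde q_j)$.

Let $D_j(s)$ be the difference of the Schwarzian derivatives of $p_j$ and $\tilde p_j$. Since $S_j^x$ is Möbius in both coordinate systems, the chain rule for the Schwarzian gives
$$D_j=(D_{j+1}\circ S)\,(S')^2.$$
By (P), $D$ vanishes either nowhere or identically. In the first case, $\frac12\log|D|$ is a potential for $\log|S'|$, contrary to Lemma 4(a) and Assumption i.

So $\tilde p_j$ is a Möbius function of $p_j$. Applying its inverse to both $\tilde p_j$ and $\tilde q_j$, we may assume that $\tilde p_j=p_j$.

The composition of the maps $S$ around the ring, starting at $j$, fixes $p_j$, $q_j$ and $\tilde q_j$. It is a Möbius map with derivative $\lambda\ne1$ at $p_j$, so it has at most one other fixed point. Hence $\tilde q_j=q_j$.

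Each $\tilde t_j$ is thus a function of $t_j$ near the base point, and everywhere by analyticity. The two solutions are equivalent. ∎

### A.4 Proof of Corollary 2

Suppose an inequivalent solution exists. By Step 3 of Appx. A.3, $\partial_1f_j/\partial_2f_j=-u_j'/v_{j+1}'$ for every $j$. This excludes case i.

In case ii, the same identity makes $u_j$ an affine function of $s_j$, and $v_j$ an affine function of $\log(1+e^{s_j})$. By (11), every source then has a density proportional to $e^{\alpha s}(1+e^s)^{-\beta}$. No such density is Gaussian. ∎

### A.5 Proof of Theorem 3

We fix one Jacobian column by a rank condition of the kind used in factor analysis (Anderson and Rubin, 1956), and then apply Lemma 2.

Choose a point at which every entry of $\mathbf J_{\mathbf f}$ in the support is nonzero. Call a cycle of the graph *regular* if the square submatrix indexed by its edges and vertices is nonsingular. Give an edge $i$, traversed from $k$ to $l$, the weight $-\partial_kf_i/\partial_lf_i$. A cycle is regular exactly when the product of its weights is not $1$.

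Some $n$ rows of $\mathbf J_{\mathbf f}$ are linearly independent. In the subgraph that they form, each component has as many edges as vertices. Expanding the determinant along the leaves shows that this subgraph contains a regular cycle.

If that cycle visits every vertex, it has a chord, because the graph is not a cycle. Its product of weights is the product of those of the two shorter cycles through the chord. One of these is therefore regular. In either case, some regular cycle misses a vertex.

Attach trees to this cycle to obtain a connected spanning subgraph, and let $k$ be a leaf. The $n-1$ edges of the subgraph that avoid $k$ give a nonsingular matrix on the other $n-1$ columns.

The vector $\mathbf J_{\hat{\mathbf f}}e_k=\mathbf J_{\mathbf f}\mathbf J_{\mathbf h}^{-1}e_k$ vanishes in these rows, because the supports agree. Hence $\mathbf J_{\mathbf h}^{-1}e_k$ is a multiple of $e_k$, and the $k$-th columns of the two Jacobians are parallel. This holds on an open set, and so everywhere by analyticity. Lemma 2 completes the proof. ∎
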